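# Misspecification Amplification under Marginal Covariate Shift, with Applications to Learning from Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amortila, Cao and Krishnamurthy (2024) proved that covariate shift need not amplify a uniform approximation error $\varepsilon$. When the density ratio is at most $C$, their disagreement-based regression has limiting test error $O(\varepsilon^2)$, against $C\varepsilon^2$ for least squares. We determine how much of this guarantee survives when a covariate is a bag of $m$ items, the target is an average over the bag, and the density ratio is bounded only for single items. For well-conditioned bags, the minimax limiting error has order $\varepsilon^2$ when $m=1$, $\varepsilon^2\log^2C$ when $m=2$, and $\varepsilon^2C^\alpha$ when $m\ge3$. We compute the exponent $\alpha\in(0,1)$ exactly. The lower bounds use two hypotheses and hold for every learner and sample size, and disagreement-based regression attains them. Corresponding laws govern offline policy learning from preferences and from pooled rewards.

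## 1 Introduction

A model class rarely contains the true regression function, and a model is rarely deployed on its training distribution. These two defects interact, because least squares can concentrate its approximation error in the region that deployment emphasizes. Amortila et al. (2024) named this effect *misspecification amplification*. They removed it with disagreement-based regression (DBR), assuming a bounded ratio between the test and training densities.

They also identified an opposite regime. If coverage is measured only by a transfer coefficient, which compares squared errors within the model class, then the full amplification is unavoidable (Du et al., 2020; Lattimore et al., 2020). This leaves open how far the density ratio assumption can be relaxed before amplification returns.

We study a standard relaxation. Many covariates consist of parts, and the training data may cover each part without covering each combination (Dong and Ma, 2023). For example, labels may be averaged over groups, or may compare two alternatives, while predictions are needed for individuals. If the training design is well conditioned, the well-specified problem keeps its usual rate. We show that the misspecified problem changes qualitatively.

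### 1.1 Contributions

Let $m$ be the number of items in a covariate, $C$ the density ratio for single items, and $\lambda\in(0,1)$ the conditioning of the design. For fixed $m$ and $\lambda$, the worst-case test error that remains as the sample size grows has the following order.

| Items per label | Least squares | Best possible, attained by DBR |
|---|---|---|
| $m=1$ | $C\varepsilon^2$ | $\varepsilon^2$ (Amortila et al., 2024) |
| $m=2$ | $C\varepsilon^2$ | $\varepsilon^2\log^2(2C)$ (Theorem 2.2) |
| $m\ge3$ | $C\varepsilon^2$ | $\varepsilon^2C^{\alpha(m,\lambda)}$ (Theorem 2.1) |

1. **Amplification returns for every learner.** It is logarithmic for pairs and polynomial for larger bags. Triples already realize every exponent in $(0,1)$, so a continuum of regimes lies between the two known ones.
2. **DBR remains optimal.** It matches both lower bounds without knowing $C$ or $\lambda$, and it keeps its fast statistical rate. The exponent comes from a sharp inequality for vectors that sum to zero.
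3. **The same laws hold for offline policy learning.** The unavoidable suboptimality has order $\varepsilon\log C$ for Bradley–Terry comparisons and $\varepsilon C^{\alpha/2}$ for pooled rewards.

## 2 Misspecified regression under marginal covariate shift

Let $\mathcal X$ be a countable set of *items*. A covariate is a *bag* $\mathbf x=(x_1,\dots,x_m)\in\mathcal X^m$. For $g:\mathcal X\to\mathbb R$, write $g[\mathbf x]=\frac1m\sum_jg(x_j)$.

The learner receives a finite class $\mathcal F$ of functions on $\mathcal X$ and $n$ independent pairs $(\mathbf x,y)$ from an unknown distribution $\mathcal D_{\rm train}$. By shuffling, we may take the bags to be exchangeable. Let $\mu$ and $\nu$ be the laws of a uniformly chosen member of the bag under $\mathcal D_{\rm train}$ and $\mathcal D_{\rm test}$.

**Assumption 2.1 (Covariate shift).** There is $f^\star:\mathcal X\to\mathbb R$ with $\mathbb E[y\mid\mathbf x]=f^\star[\mathbf x]$ under both distributions.

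**Assumption 2.2 (Bounded marginal ratios).** $\nu\le C\mu$, where $C\ge1$.

**Assumption 2.3 (Misspecification and boundedness).** Some $\bar f\in\mathcal F$ has $\|\bar f-f^\star\|_\infty\le\varepsilon$, where $\varepsilon>0$. The labels, $f^\star$ and all members of $\mathcal F$ take values in $[-1,1]$.

**Assumption 2.4 (Conditioning).** For some $\lambda\in(0,1]$ and all bounded $g$,
$$\mathbb E_{\rm train}\Big(\sum_jg(x_j)\Big)^2\ \ge\ \lambda\,\mathbb E_{\rm train}\sum_jg(x_j)^2 .$$

The last assumption makes $f^\star$ identifiable. Bags of independent items satisfy it with $\lambda=1$.

The learner may output any $h:\mathcal X^m\to\mathbb R$, and its error is
$$R_{\rm test}(h)=\mathbb E_{\rm test}\big(h(\mathbf x)-f^\star[\mathbf x]\big)^2 .$$
We identify $f\in\mathcal F$ with the predictor $f[\cdot]$. For $m=1$, Assumption 2.4 is automatic and this is the setting of Amortila et al. (2024). Constant test bags $(x,\dots,x)$ give the problem of predicting individual labels from aggregate ones.

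### 2.1 Least squares and DBR on bags

Jensen's inequality and the assumptions give
$$R_{\rm test}(f)\le\mathbb E_\nu(f-f^\star)^2\le\frac{Cm}{\lambda}\,\mathbb E_{\rm train}\big(f[\mathbf x]-f^\star[\mathbf x]\big)^2. \tag{1}$$
Least squares therefore has test error $O\big(\frac{Cm}\lambda(\varepsilon^2+\log(2|\mathcal F|/\delta)/n)\big)$ with probability $1-\delta$. Its term $C\varepsilon^2$ cannot be removed: apply Proposition 2.2 of Amortila et al. (2024) with constant bags.

For a finite class $\mathcal H$ of predictors, DBR returns
$$\hat h\in\arg\min_{h\in\mathcal H}\max_{h'\in\mathcal H}\sum_{i=1}^n\mathbf 1\{|h(\mathbf x_i)-h'(\mathbf x_i)|\ge3\varepsilon\}\big\{(h(\mathbf x_i)-y_i)^2-(h'(\mathbf x_i)-y_i)^2\big\}.$$

**Proposition 2.1 (Amortila et al., 2024, Theorem 2.1).** *Suppose predictors and labels lie in $[-1,1]$, and some member of $\mathcal H$ is uniformly within $\varepsilon$ of the regression function $h^\star$. With probability at least $1-\delta$,*
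$$\mathbb E_{\rm train}\big[\mathbf 1\{|\hat h-h^\star|\ge4\varepsilon\}\big((\hat h-h^\star)^2-\varepsilon^2\big)\big]\le\varepsilon_{\rm stat}=O\big(\log(2|\mathcal H|/\delta)/n\big).$$

We use only its consequence
$$\mathbb E_{\rm train}\big(|\hat h-h^\star|-4\varepsilon\big)_+^2\le\varepsilon_{\rm stat}. \tag{2}$$
Let $\hat f\in\mathcal F$ denote the output of DBR on the class $\{f[\cdot]:f\in\mathcal F\}$.

### 2.2 Main result: the optimal amplification

By (2), the errors $\hat f-f^\star$ nearly cancel within a typical training bag. In a pair, an error $v$ must be cancelled by an error of size at least $|v|-O(\varepsilon)$, so errors grow only additively along a chain of bags. In a triple, an error $2v$ can be cancelled by two errors $-v$, so they can grow geometrically. Conditioning forces successive links of such a chain to become geometrically rarer. The test distribution can therefore reach about $\log C$ links.

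To quantify this, for $m\ge3$ and $q\ge1$ define
$$\Lambda_m(q)=\max_{1\le k<m/2}\ \frac{k\,(1-t_k^{\,q-1})^2}{1+t_k^{\,2q-1}},\qquad t_k=\frac k{m-k}, \tag{3}$$
where $k$ is an integer. This function is continuous and strictly increasing, from $0$ at $q=1$ to the limit $\lceil m/2\rceil-1$.

Call $(m,\lambda)$ *admissible* if $m\ge3$ and $\lambda<1$, or if $m\ge5$ and $\lambda=1$. In these cases, let $q>1$ solve $\Lambda_m(q)=\lambda$ and set
$$\alpha=\alpha(m,\lambda)=1/q .$$

**Theorem 2.1 (Three or more items).** *Let $(m,\lambda)$ be admissible.*

*(a) Suppose $\varepsilon^2C^\alpha\le1/4$. For every $n$ and every learner, some instance with $|\mathcal F|=2$ satisfies Assumptions 2.1–2.4 and has*
$$\mathbb E\,R_{\rm test}(\hat h)\ge\frac{\varepsilon^2C^\alpha}{8m^4}.$$

*(b) There is $K=K(m,\lambda)$ such that, under Assumptions 2.1–2.4, with probability at least $1-\delta$,*
$$R_{\rm test}(\hat f)\le K\Big(\varepsilon^2C^\alpha+\frac{C\log(2|\mathcal F|/\delta)}n\Big).$$

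**Theorem 2.2 (Two items).** *Let $m=2$. The implied constants below are universal.*

*(a) Suppose $\lambda<1$ and $\varepsilon\log(2C)\le\sqrt\lambda/4$. For every $n$ and every learner, some instance with $|\mathcal F|=2$ satisfies Assumptions 2.1–2.4 and has*
$$\mathbb E\,R_{\rm test}(\hat h)=\Omega\Big((1-\lambda)^4\,\frac{\varepsilon^2\log^2(2C)}\lambda\Big).$$

*(b) Under Assumptions 2.1–2.4, with probability at least $1-\delta$,*
$$R_{\rm test}(\hat f)=O\Big(\frac{\varepsilon^2\log^2(2C)}\lambda+\frac{C\log(2|\mathcal F|/\delta)}{\lambda n}\Big).$$

**Scope of the lower bounds.** Learners may be randomized and improper, and may know $m,\lambda,C,\varepsilon$. The item space grows with $n$, as it must, since a tabular method is consistent on a fixed finite space. The bounds thus apply to every guarantee whose statistical term is independent of $|\mathcal X|$.

**Size of the exponent.** For triples, $\alpha$ sweeps out $(0,1)$ as $\lambda$ does, and $\alpha(3,2/9)=1/2$. In general (Appendix A.1),
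$$\tfrac12\sqrt{\lambda/m}\ \le\ 1-\alpha\ \le\ 7\sqrt{\lambda/m}. \tag{4}$$
For large bags, no learner has a much better exponent than least squares.

**Conditioning does not replace independence.** Suppose the items are independent, and put $\Delta=\hat f-f^\star$. Then $\Delta(x_1)=m\,\mathbb E[\Delta[\mathbf x]\mid x_1]-(m-1)\,\mathbb E\,\Delta[\mathbf x]$, so (2) gives test error $O(m^2(\varepsilon^2+C\varepsilon_{\rm stat}))$. The factor $C$ does not multiply $\varepsilon^2$. Dependent bags of five items can have the same conditioning $\lambda=1$ and still force amplification, with $\alpha(5,1)\approx0.239$.

#### 2.2.1 Extension: known designs

The amplification is the cost of not knowing how the training bags are formed.

**Proposition 2.2.** *Under Assumptions 2.1–2.4, a learner that knows the training law of $\mathbf x$ can achieve, with probability at least $1-\delta$,*
$$R_{\rm test}=O\Big(\varepsilon^2+\frac{Cm\log(2|\mathcal F|/\delta)}{\lambda n}\Big).$$

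## 3 Proof of Theorem 2.1

Step 1 is an inequality for zero-sum vectors, and Step 2 turns it into the upper bound. Step 3 chains together the vectors that attain equality, which gives the lower bound. The three lemmas are proved in Appendix A.

### Step 1: A sharp inequality for zero-sum vectors

**Lemma 3.1.** *Let $m\ge3$ and $q>1$. Let $g$ be odd, convex on $[0,\infty)$ and positive on $(0,\infty)$, with $g(v)/v^q$ nonincreasing on $(0,\infty)$. If $v\in\mathbb R^m$ and $\sum_jv_j=0$, then*
$$\Big(\sum_jg(v_j)\Big)^2\le\Lambda_m(q)\sum_jg(v_j)^2 .$$

For $g(v)=\operatorname{sgn}(v)|v|^q$, equality holds when $v$ has $k$ entries $1$ and $m-k$ entries $-t_k$, where $k$ attains the maximum in (3).

### Step 2: The upper bound

Constants $K_0,K_1$ depend only on $m$ and $\lambda$. Put $\Delta=\hat f-f^\star$ and $\tau=4\varepsilon$. For a fresh training bag, let
$$v_j=\Delta(x_j),\qquad\bar v=\Delta[\mathbf x],\qquad N=\max_j|v_j|,\qquad Z=(|\bar v|-\tau)_+ .$$
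We work on the event (2), so $\mathbb EZ^2\le\varepsilon_{\rm stat}$.

**A pointwise inequality.** For $s>0$, let $g_s$ be the odd function with $g_s'(u)=q\min(|u|,s)^{q-1}$. It equals $u^q$ on $[0,s]$ and continues along its tangent, so it satisfies the hypotheses of Lemma 3.1. Also,
$$|g_s(u)-qs^{q-1}u|\le qs^q\ \text{ for all }u,\qquad|g_s(u)|\ge s^{q-1}|u|\ \text{ for }|u|\ge s. \tag{5}$$
Define
$$Q_s(v)=\lambda\sum_jg_s(v_j)^2-\Big(\sum_jg_s(v_j)\Big)^2,\qquad G_s=N\min(N,s)^{2q-2}.$$
Assumption 2.4, applied to $g_s\circ\Delta$, gives $\mathbb EQ_s(v)\le0$.

Fix a coordinate attaining $N$, and subtract $m\bar v$ from a different coordinate. The resulting vector $v'$ sums to zero, and its entries are bounded by $mN$. Since $\Lambda_m(q)=\lambda$, Lemma 3.1 gives $Q_s(v')\ge0$.

By (5), we also have $|\sum_jg_s(v'_j)|\le mqs^q$. Hence $Q_s(v')\ge\frac\lambda2s^{2q-2}N^2$ whenever $N>Ms$, where $M=mq\sqrt{2/\lambda}$. On the segment from $v$ to $v'$, the partial derivatives of $Q_s$ are bounded by a constant times $G_s$. Therefore
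$$Q_s(v)\ge\tfrac\lambda2\,s^{2q-2}N^2\mathbf 1\{N>Ms\}-K_0|\bar v|\,G_s .$$

Take expectations and replace $s$ by $s/M$. Since $G_s$ is nondecreasing in $s$, every $T>0$ satisfies
$$A:=\sup_{0<s\le T}s^{2q-2}\,\mathbb E\big[N^2\mathbf 1\{N>s\}\big]\ \le\ K_1\,\mathbb E\big[(\tau+Z)G_T\big]. \tag{6}$$
The quantity $A$ is finite because $N\le2$.

**Bounding the right side of (6) in terms of $A$.** First,
$$\mathbb EG_T^2=\int_0^T(4q-4)s^{4q-5}\,\mathbb E[N^2\mathbf 1\{N>s\}]\,ds\le2AT^{2q-2}.$$
Second, $\mathbb E[N\mathbf 1\{N>s\}]\le As^{1-2q}$ for $s\le T$. So for $0<s_0\le T$,
$$\mathbb EG_T\le s_0^{2q-1}+\int_0^T(2q-2)s^{2q-3}\,\mathbb E\big[N\mathbf 1\{N>\max(s,s_0)\}\big]ds\le s_0^{2q-1}+\frac{(2q-1)A}{s_0}.$$

Choose $s_0=4qK_1\tau$ and $T=s_0C^{1/(2q)}$. Substituting into (6), and using Cauchy–Schwarz and AM–GM, gives
$$A\le\tfrac14s_0^{2q}+\tfrac12A+\tfrac14A+2K_1^2T^{2q-2}\varepsilon_{\rm stat}.$$
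Thus $A\le s_0^{2q}+8K_1^2T^{2q-2}\varepsilon_{\rm stat}$. For every $\nu\le C\mu$,
$$\mathbb E_\nu\Delta^2\le T^2+C\,\mathbb E[N^2\mathbf 1\{N>T\}]\le T^2+CAT^{2-2q}\le2s_0^2C^\alpha+8K_1^2C\varepsilon_{\rm stat}. \tag{7}$$
With the first inequality of (1), this proves part (b).

### Step 3: The lower bound

We arrange items on a ladder of increasingly rare levels. The next lemma controls the conditioning of the ladder.

**Lemma 3.2 (Ladder).** *Let $1\le k\le\ell$, $0<r<k/\ell$ and $\lambda_0=(k-\ell r)^2/(k+\ell r^2)$. For every $L\le\infty$ and every bounded sequence $(g_i)$,*
$$\sum_{i=1}^Lr^{2i}\Big[(kg_i+\ell g_{i-1})^2-\lambda_0(kg_i^2+\ell g_{i-1}^2)\Big]\ge-k^2g_0^2 .$$

A *latent pair* consists of two instances, or worlds, indexed by $\omega\in\{\pm1\}$. Its items are pairs $(i,\sigma)$ of a level $i$ and a sign $\sigma\in\{\pm1\}$. Labels lie in $\{\pm1\}$, test bags are constant, and $\mathcal F=\{D,-D\}$ for a function $D$ of the level. We require two properties.

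- **(P1)** Each world is obtained from the other by flipping all signs and negating $f^\star$.
- **(P2)** In each world, a training label has mean zero given the levels in its bag.

**Lemma 3.3 (Hiding the signs).** *Suppose both worlds of a latent pair satisfy Assumptions 2.1–2.4. For every $n$ and every learner, some instance with $|\mathcal F|=2$ satisfies these assumptions with the same parameters and has $\mathbb ER_{\rm test}(\hat h)\ge\frac12\mathbb E_\nu(f^\star)^2$.*

**Construction.** Let $k$ attain the maximum in (3). Put $\ell=m-k$, $t=k/\ell$ and $r=t^q$. Then $\lambda_0=\Lambda_m(q)=\lambda$ in Lemma 3.2. Let $L$ be the largest positive integer with $m^2r^{-2L}\le C$, or $L=0$ if there is none. Since $1/t\le m$,
$$C^\alpha/m^4\le t^{-2L}\le C^\alpha .$$
On levels $0,\dots,L$, set
$$D(i)=\frac\varepsilon2\Big(-\frac1t\Big)^i,\qquad f^\star(i,\sigma)=\omega D(i)+\varepsilon\sigma\mathbf 1\{i=0\}.$$
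Assumption 2.3 holds because $\varepsilon^2C^\alpha\le1/4$.

A training bag has type $i\in\{0,\dots,L\}$ with probability proportional to $r^{2i}$.

- A bag of type $0$ has $m$ items of level $0$. They share one sign, whose mean is $-\omega/2$.
- A bag of type $i\ge1$ has $k$ items of level $i$ and $\ell$ items of level $i-1$. Their signs are independent and uniform.

Property (P1) is immediate. Property (P2) holds for type $0$ by the choice of bias, and for the other types because $kD(i)+\ell D(i-1)=0$.

**Conditioning.** Given $g$, let $g_i$ be the average of $g(i,1)$ and $g(i,-1)$. Consider the difference between the two sides of Assumption 2.4, with the unnormalized weights $r^{2i}$.

In types $i\ge1$, the independent signs contribute $1-\lambda\ge0$ times a sum of variances. The means contribute at least $-k^2g_0^2$ by Lemma 3.2. In type $0$, each sign has probability at least $1/4$, so the contribution is
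$$(m^2-\lambda m)\,\mathbb E\,g(0,\sigma)^2\ge\tfrac12m(m-1)g_0^2\ge k^2g_0^2 .$$
The total is nonnegative, so Assumption 2.4 holds.

**Test error.** Let $\nu$ be $\mu$ conditioned on level $L$. If $L=0$, then $\nu=\mu$. Otherwise, the weights sum to at most $1/(1-t)\le m$, so level $L$ has mass at least $r^{2L}/m^2\ge1/C$. Assumption 2.2 holds in both cases.

On the support of $\nu$ we have $|f^\star|\ge\frac\varepsilon2t^{-L}$. Lemma 3.3 gives expected error at least $\varepsilon^2t^{-2L}/8\ge\varepsilon^2C^\alpha/(8m^4)$, which proves part (a). ∎

## 4 Applications to offline reinforcement learning

**Setup and notation.** We consider contextual bandits, the usual model for learning from human feedback. Contexts are drawn from $d_0$, the action set $\mathcal A$ is finite, and $f^\star(s,a)$ is the mean reward. Let $J(\pi)$ be the value of a policy, $d^\pi$ its context–action law, and $\pi^\star$ an optimal policy. Write $\pi_f$ for the greedy policy of $f$.

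Items are context–action pairs, and their logged marginal $\mu$ has context law $d_0$. We impose Assumption 2.3 and *concentrability*: $d^{\pi_f}\le C\mu$ for all $f\in\mathcal F$. When individual rewards are observed, Amortila et al. (2024, Theorem 4.1) obtain limiting suboptimality $O(\varepsilon)$ under these conditions. The proofs for this section are in Appendix B.

### 4.1 Preference feedback

A sample is $(s,a,a',y)$, where the actions are exchangeable given $s$ and $y\in\{\pm1\}$ follows the Bradley–Terry model:
$$\mathbb E[y\mid s,a,a']=\tanh\big((f^\star(s,a)-f^\star(s,a'))/2\big).$$
The actions may be dependent, as when one response is an edit of the other. We assume that the unknown comparison design has spectral gap $\lambda\in(0,1]$. That is, for all bounded $g$,
$$\mathbb E\big(g(s,a)-g(s,a')\big)^2\ge2\lambda\,\mathbb E\operatorname{Var}\big(g(s,a)\mid s\big). \tag{8}$$

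The algorithm runs DBR on the predictors $\tanh((f(s,a)-f(s,a'))/2)$, $f\in\mathcal F$, and returns $\pi_{\hat f}$.

**Theorem 4.1 (Preferences).** *With probability at least $1-\delta$,*
$$J(\pi^\star)-J(\pi_{\hat f})=O\bigg(\frac{\varepsilon\log(2C)}{\sqrt\lambda}+\sqrt{\frac{C\log(2|\mathcal F|/\delta)}{\lambda n}}\bigg).$$
*Conversely, suppose $\lambda<1$, $C\ge16$ and $\varepsilon\log(2C)\le\sqrt\lambda/4$. For every $n$, every learner has expected suboptimality $\Omega\big((1-\lambda)^2\varepsilon\log(2C)/\sqrt\lambda\big)$ on some instance with $|\mathcal F|=2$.*

Thus any fixed gap below one permits amplification that is unbounded in $C$.

### 4.2 Pooled rewards

Now a sample consists of $m$ context–action pairs and one label whose mean is their average reward. The bags satisfy Assumption 2.4, and $\hat f$ is as in Section 2.

**Theorem 4.2 (Pooled rewards).** *Let $(m,\lambda)$ be admissible, and let constants depend on $(m,\lambda)$. With probability at least $1-\delta$,*
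$$J(\pi^\star)-J(\pi_{\hat f})=O\Big(\varepsilon C^{\alpha/2}+\sqrt{C\log(2|\mathcal F|/\delta)/n}\Big).$$
*Conversely, suppose $C\ge C_0(m,\lambda)$ and $\varepsilon^2C^\alpha\le1/4$. For every $n$, every learner has expected suboptimality $\Omega(\varepsilon C^{\alpha/2})$ on some instance with $|\mathcal F|=2$.*

## 5 Related work

**Misspecification amplification.** The closest work is Amortila et al. (2024), whose algorithm and in-distribution guarantee we use unchanged. Li, Han and Jun (2026) find the optimal constant for proper $L_1$ regression from individual labels. Maran and Szepesvári (2026) describe the amplification of linear least squares through Lebesgue constants. Lee et al. (2026) compare pointwise and pairwise reward learning, and prove an offline lower bound under an average squared-error budget. We know of no earlier logarithmic or fractional-power minimax law under uniform misspecification and marginal coverage.

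**Marginal coverage, aggregates and comparisons.** Dong and Ma (2023) bound the transfer coefficient of additive models using marginal density ratios and an eigenvalue of the design. Inequality (1) is a bound of that kind. Aggregate labels are studied by Quadrianto et al. (2009) and Busa-Fekete et al. (2023). Shah et al. (2016) show how the spectral gap controls well-specified estimation from comparisons. Jia, Rakhlin and Xie (2025), Chen et al. (2025) and Ren and Xie (2026) study rewards aggregated along Markov trajectories, which is a different restriction on the design from ours.

**Techniques.** Lemma A.1 adapts the classical fact that a spectral gap implies exponential concentration (Gromov and Milman, 1983). Truncated power test functions come from elliptic regularity theory (Moser, 1960), and the exponent $2q>2$ is analogous to the higher integrability of Meyers (1963). Hiding latent states in a large observation space is a standard device (see Foster et al., 2022). The contrast between known and unknown designs goes back to Robins and Ritov (1997).

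## 6 Discussion

Freedom from amplification depends on covering the whole covariate. When only its parts are covered and the design is unknown, the number of parts decides whether the loss is constant, logarithmic or polynomial in $C$. DBR has the optimal dependence on $C$ in each case.

Several questions remain. The prefactors in Theorem 2.1 are not matched in $m$ and $\lambda$, and we have not determined the rate at $\lambda=1$ for $2\le m\le4$. It would also be useful to know how accurately the design must be modelled to retain Proposition 2.2.

## A Proofs for Sections 2 and 3

### A.1 The zero-sum inequality

**Proof of Lemma 3.1.** Write $v^{\langle q\rangle}=\operatorname{sgn}(v)|v|^q$. We treat this function first.

*Reduction to a maximization.* Let $\phi(v)=2v^{\langle q\rangle}-|v|^{2q}$. For a nonzero vector $v$,
$$\max_{s\in\mathbb R}\sum_j\phi(sv_j)=\frac{\big(\sum_jv_j^{\langle q\rangle}\big)^2}{\sum_j|v_j|^{2q}}.$$
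The best constant is therefore the maximum of $\sum_j\phi(v_j)$ over the zero-sum hyperplane. This maximum is attained, since $\phi\le1$ and $\phi(v)\to-\infty$ as $|v|\to\infty$. Over vectors with exactly two distinct entries, the largest ratio is $\Lambda_m(q)>0$. It suffices to show that a maximizer $v$ has this form.

*First-order conditions.* The maximizer is nonzero, so it has entries of both signs. The derivative
$$\phi'(v_j)=2q|v_j|^{q-1}\big(1-v_j^{\langle q\rangle}\big)$$
takes a common value $c$ at all entries. On $(-\infty,0)$, the function $\phi'$ is positive and strictly monotone. Hence $c>0$, all negative entries equal some $-b$, and all other entries lie in $(0,1)$. Let $\ell$ be the number of negative entries.

Put $\beta=1-1/q\in(0,1)$ and $\rho(v)=v^{\langle q\rangle}/(1-v^{\langle q\rangle})$. Differentiation gives
$$\phi''(v_j)=cq\,\frac{\beta-\rho(v_j)}{v_j}.$$
On $(0,1)$ we have $\phi'(v)=2q\,h(\rho(v))$, where $h(\rho)=\rho^\beta(1+\rho)^{-1-\beta}$. The function $h$ increases strictly up to $\beta$ and then decreases strictly.

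Suppose there are positive entries $v_1<v_2$, and write $\rho_i=\rho(v_i)$. Then $h(\rho_1)=h(\rho_2)$, so $\rho_1<\beta<\rho_2$. For $u\ge0$,
$$\frac d{du}\log\frac{h(\beta e^{-u})}{h(\beta e^u)}=1-\beta-\frac{(1+\beta)(1-\beta^2)}{1+\beta^2+2\beta\cosh u}\ge0 .$$
It follows that $h(\beta^2/\rho_1)\le h(\rho_1)=h(\rho_2)$, and hence
$$\rho_1\rho_2\le\beta^2 .$$

Next, $\phi'(-v_1)>\phi'(v_1)=\phi'(-b)$ implies $b<v_1$. Thus $|\rho(-b)|<\rho_1<\beta$. The zero-sum constraint also gives $\ell b\ge v_1+v_2>2v_1$.

*Second-order conditions.* Move $v_1$ at speed $\rho_2$, move $v_2$ at speed $-\beta$, and move each negative entry at speed $-(\rho_2-\beta)/\ell$. This preserves the sum. The second derivative of the objective, divided by $cq$, is
$$\rho_2^2\,\frac{\beta-\rho_1}{v_1}-\beta^2\,\frac{\rho_2-\beta}{v_2}-(\rho_2-\beta)^2\,\frac{\beta+|\rho(-b)|}{\ell b}.$$
By the preceding bounds, this is strictly larger than
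$$\frac{\rho_2^2(\beta-\rho_1)-\beta^2(\rho_2-\beta)-\beta(\rho_2-\beta)^2}{v_1}=\frac{\rho_2(\beta^2-\rho_1\rho_2)}{v_1}\ge0 .$$
This contradicts maximality, and so proves the lemma for $v^{\langle q\rangle}$.

*General $g$.* By oddness, we may assume $S=\sum_jg(v_j)>0$. Let $V=\sum_jg(v_j)^2$. Each of the following operations preserves the zero sum, does not decrease $S$, and does not increase $V$.

1. While there are entries $a$ and $-b$ with $0<a\le b$, replace them by $0$ and $-(b-a)$. This uses $g(b)\ge g(a)+g(b-a)$, which follows from convexity.
2. Then replace the $\ell$ negative entries by their mean, now denoted $-b$. This uses the convexity of $g$ and $g^2$ on $[0,\infty)$.

Since $S>0$, entries of both signs remain, and every positive entry exceeds $b$. For each positive entry, set $u_j=(g(v_j)/g(b))^{1/q}\le v_j/b$. These numbers sum to $s\ell$ for some $s\le1$. Set $u_j=-s$ at the negative entries and $u_j=0$ elsewhere.

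Then $u$ sums to zero, $\sum_ju_j^{\langle q\rangle}\ge S/g(b)$, and $\sum_j|u_j|^{2q}\le V/g(b)^2$. The first case gives $S^2\le\Lambda_m(q)V$. ∎

**Proof of (4).** We have $1-t^{q-1}\le(q-1)\log(1/t)$, $k\le mt_k$, and $t\log^2(1/t)\le1$ on $(0,1)$. Hence $\lambda\le m(q-1)^2$. Since $1-\alpha=(q-1)/q$, the left inequality follows.

For the right inequality, take $k=\lfloor m/3\rfloor\ge m/5$, so that $t_k\le1/2$. Then $\lambda\ge\frac m{40}\min(q-1,1)^2\ge\frac m{40}(1-\alpha)^2$. ∎

### A.2 Tools for the lower bounds

**Proof of Lemma 3.2.** Let $\gamma=k^2-k\ell r-\lambda_0k$. The definition of $\lambda_0$ gives $\gamma=r^2\ell(k/r-\ell+\lambda_0)$, so $0<\gamma\le k^2$. Since $2|g_ig_{i-1}|\le rg_i^2+g_{i-1}^2/r$, the $i$-th summand is at least $\gamma(r^{2i}g_i^2-r^{2i-2}g_{i-1}^2)$. These terms telescope to at least $-\gamma g_0^2$. ∎

**Proof of Lemma 3.3.** Fix a table $\xi:\{1,\dots,(nm+1)^2\}\to\{\pm1\}$. Replace each latent item $(i,\sigma)$ of a training bag by $(i,z,\sigma\xi(z))$, where the index $z$ is fresh and uniform. Do the same once for the test item, and repeat the result to form the test bag.

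Given $\xi$, the new item determines the latent one, so $f^\star$ is a function of the new item. The class $\mathcal F$ does not depend on $\xi$ or $\omega$. Assumptions 2.1–2.3 are preserved.

For Assumption 2.4, write $g=g^{(0)}+g^{(1)}$, where $g^{(0)}$ is the conditional mean given the latent item. Given the latent bag, the variables $g^{(1)}(x_j)$ are independent and centered. As $\lambda\le1$,
$$\mathbb E\Big(\sum_jg(x_j)\Big)^2=\mathbb E\Big(\sum_jg^{(0)}(x_j)\Big)^2+\mathbb E\sum_jg^{(1)}(x_j)^2\ge\lambda\,\mathbb E\sum_jg(x_j)^2 .$$

Now draw $\omega$ and $\xi$ uniformly. The event that all $nm+1$ indices differ has probability at least $1/2$ and is independent of the latent variables. On this event, the third coordinates are uniform signs, independent of each other and of the world, latent items and labels.

By (P1) and (P2), the levels and training labels have the same law in both worlds. So on this event, given the test level, the prediction is independent of $\omega$ and of the test sign. By (P1), $f^\star$ has mean zero given the test level when averaged over $\omega$. The conditional mean squared error is therefore at least $\mathbb E_\nu(f^\star)^2$. Some choice of $(\omega,\xi)$ has error at least the average. ∎

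### A.3 Analysis for pairs

**Lemma A.1.** *Let $U=u(x)$ with $x\sim\mu$ and $u$ bounded, and let $U'$ be another bounded random variable. Suppose that:*

- *$\mathbb E(g(U)-g(U'))^2\ge\lambda\,\mathbb Eg(U)^2$ for every odd increasing Lipschitz $g$;*
- *$\mathbb E(|U-U'|/2-\tau)_+^2\le\zeta^2$, where $\tau>0$.*

*Then every $\nu\le C\mu$ satisfies*
$$\|u\|_{L_2(\nu)}\le\frac{6\tau(2+\log C)+4\zeta\sqrt C}{\sqrt\lambda}.$$

**Proof.** Put $w=12\tau/\sqrt\lambda$ and $T=\frac w2\log C$. Let $g$ be odd with $g'(v)=\min(e^{(|v|-T)/w},1)$. Then
$$|v|\le T+|g(v)|,\qquad g'(v)\le C^{-1/2}+|g(v)|/w .$$
Within distance $2\tau$ of $U$, the derivative is at most $3g'(U)$. Everywhere it is at most $1$. Hence
$$|g(U)-g(U')|\le6\tau\big(C^{-1/2}+|g(U)|/w\big)+2\big(|U-U'|/2-\tau\big)_+ .$$
Taking $L_2$ norms gives
$$\sqrt\lambda\,\|g(U)\|\le6\tau C^{-1/2}+\tfrac{\sqrt\lambda}2\|g(U)\|+2\zeta .$$
Rearrange, and use $\|u\|_{L_2(\nu)}\le T+\sqrt C\,\|g(U)\|$. ∎

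**Proof of Theorem 2.2(b).** Let $\Delta=\hat f-f^\star$. Apply Lemma A.1 with $U=\Delta(x_1)$, $U'=-\Delta(x_2)$, $\tau=4\varepsilon$ and $\zeta^2=\varepsilon_{\rm stat}$. Its hypotheses follow from Assumption 2.4 and (2). Conclude with (1). ∎

**Proof of Theorem 2.2(a).** Set
$$r=\frac{1-\sqrt\lambda}{1+\sqrt\lambda},\qquad\lambda_0=\frac{2\lambda}{1+\lambda},\qquad\theta=\frac{1-\lambda}{3+\lambda},\qquad\kappa=\log\frac1r. \tag{9}$$
These satisfy
$$\lambda_0=\frac{(1-r)^2}{1+r^2}<1,\qquad\lambda_0\,\frac{1-\theta}{1+\theta}=\lambda,\qquad\theta\le\frac13,\qquad2\sqrt\lambda\le\kappa\le\frac{2\sqrt\lambda}{1-\lambda}.$$
Let $L=\lfloor\log(2C)/(2\kappa)\rfloor$. On all levels $i\ge0$, define
$$D(i)=(-1)^i\theta\varepsilon\big(\min(i,L)+\tfrac12\big),\qquad f^\star(i,\sigma)=\omega D(i)+\varepsilon\sigma .$$
The hypothesis on $\varepsilon$ gives $|D|+\varepsilon\le1$.

A bag has type $i\ge0$ with probability $(1-r^2)r^{2i}$. Its levels are $(0,0)$ if $i=0$ and $(i,i-1)$ otherwise. Every bag has $|D[\mathbf x]|\le\theta\varepsilon/2$.

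With independent uniform signs, Assumption 2.4 would hold with constant $\lambda_0$. Indeed, Lemma 3.2 applies with $k=\ell=1$, type $0$ contributes at least $(4-2\lambda_0)g_0^2\ge g_0^2$, and the variances contribute nonnegatively.

We instead give the signs the density $1-\omega D[\mathbf x](\sigma_1+\sigma_2)/\varepsilon$ with respect to the uniform law. Then (P1) and (P2) hold. The density lies in $[1-\theta,1+\theta]$, so Assumption 2.4 holds with constant $\lambda_0(1-\theta)/(1+\theta)=\lambda$.

The levels $i\ge L$ have $\mu$-mass at least $r^{2L}/2\ge1/(4C)$. Reweighting by level therefore gives a law $\nu\le C\mu$ under which they have mass at least $1/4$. Given the level, each sign has probability at least $1/3$. Thus $\mathbb E_\nu(f^\star)^2\ge D(L)^2/12$. Finally,
$$|D(L)|\ge\frac{\theta\varepsilon\log(2C)}{4\kappa}\ge\frac{(1-\lambda)^2\varepsilon\log(2C)}{32\sqrt\lambda},$$
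and Lemma 3.3 completes the proof. ∎

### A.4 Known designs

**Proof of Proposition 2.2.** We estimate the item-level DBR objective from aggregate labels. Norms and inner products are those of $L_2(\mu)$.

The operator $\mathsf Kg(x)=\mathbb E[\sum_jg(x_j)\mid x_1=x]$ is known, bounded and self-adjoint. Assumption 2.4 says that $\mathsf K\succeq\lambda I$. For any $\psi\in L_2(\mu)$, the variable $y\sum_j(\mathsf K^{-1}\psi)(x_j)$ has mean $\langle\psi,f^\star\rangle$. Its second moment is at most $m\langle\psi,\mathsf K^{-1}\psi\rangle\le\frac m\lambda\|\psi\|^2$.

For $f,g\in\mathcal F$, define
$$\psi_{f,g}=(f-g)\mathbf 1\{|f-g|\ge3\varepsilon\},\qquad\mathcal L(f;g)=\langle\psi_{f,g},\,f+g-2f^\star\rangle .$$
Then $\mathcal L$ is antisymmetric, and $\mathcal L(f;\bar f)\ge\|\psi_{f,\bar f}\|^2/3$.

For a variable of variance $V$, the median of means has error $O(\sqrt{V\log(2/\delta')/n})$ with probability $1-\delta'$, provided $n$ exceeds a constant times $\log(2/\delta')$ (Lugosi and Mendelson, 2019). Take $\delta'=\delta/|\mathcal F|^2$. If $n$ is too small for this, the proposition is trivial. Otherwise, with probability $1-\delta$, we obtain antisymmetric estimates satisfying
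$$|\widehat{\mathcal L}(f;g)-\mathcal L(f;g)|\le\eta\|\psi_{f,g}\|\ \text{ for all }f,g,\qquad\eta^2=O\Big(\frac{m\log(2|\mathcal F|/\delta)}{\lambda n}\Big).$$

Let $\tilde f$ minimize $\max_g\widehat{\mathcal L}(f;g)$, and put $\psi=\psi_{\tilde f,\bar f}$. Then
$$\tfrac13\|\psi\|^2-\eta\|\psi\|\le\max_g\widehat{\mathcal L}(\bar f;g)\le\max_{s\ge0}\big(\eta s-\tfrac13s^2\big)=\tfrac34\eta^2,$$
so $\|\psi\|\le4\eta$. Since $|\tilde f-f^\star|\le4\varepsilon+|\psi|$, we get $R_{\rm test}(\tilde f)\le32\varepsilon^2+32C\eta^2$. ∎

## B Proofs for Section 4

### B.1 Upper bounds

We have $J(\pi^\star)-J(\pi_{\bar f})\le2\varepsilon$. For any bounded function $c$ of the context, put $u=\hat f-f^\star-c$. Since $\pi_{\hat f}$ is greedy for $\hat f$,
$$J(\pi^\star)-J(\pi_{\hat f})\le2\varepsilon+\mathbb E_{d^{\pi_{\hat f}}}u-\mathbb E_{d^{\pi_{\bar f}}}u\le2\varepsilon+2\sup_{\nu\le C\mu}\|u\|_{L_2(\nu)}. \tag{10}$$
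For Theorem 4.2, take $c=0$ and apply (7).

For Theorem 4.1, let $c(s)$ be a median of $(\hat f-f^\star)(s,a)$ under $\mu(\cdot\mid s)$. Put $U=u(s,a)$ and $U'=u(s,a')$. If $g$ is odd and increasing, then $0$ is a conditional median of $g(U)$. A mean is within one standard deviation of any median, so $\mathbb Eg(U)^2\le2\,\mathbb E\operatorname{Var}(g(U)\mid s)$. With (8), this gives the first hypothesis of Lemma A.1.

The class supplied to DBR has misspecification at most $\varepsilon$, and $\tanh'\ge2/5$ on $[-1,1]$. Hence (2) gives the second hypothesis with $\tau=10\varepsilon$ and $\zeta=\frac52\sqrt{\varepsilon_{\rm stat}}$. Apply the lemma in (10). ∎

### B.2 Lower bound for preferences

Use the parameters (9), and put $L=\lfloor\log(C/8)/(2\kappa)\rfloor$. The actions are $\pm\frac12,\dots,\pm(L+\frac12)$.

*The action pairs.* Draw $i\ge0$ with probability $(1-r^2)r^{2i}$. Take the pair $\pm(i+\frac12,i-\frac12)$ with a uniform sign, shuffle it, and clip both entries to $[-L-\frac12,L+\frac12]$. Each extreme action has marginal probability at least $r^{2L}/4$.

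This law has spectral gap at least $\lambda_0$. To see this, extend $g$ to all half-integers by clipping, and add a constant so that $g(\frac12)=-g(-\frac12)$. Apply Lemma 3.2 with $k=\ell=1$ to each sequence $g_i=(-1)^ig(\pm(i+\frac12))$. The pair with $i=0$ contributes $(4-2\lambda_0)g_0^2\ge g_0^2$. Therefore $\mathbb E(g(a)-g(a'))^2\ge2\lambda_0\mathbb Eg(a)^2\ge2\lambda_0\operatorname{Var}g(a)$.

*The two worlds.* A latent context is a vector $\sigma\in\{\pm1\}^{\mathcal A}$. Set
$$D(a)=\theta\varepsilon a/3,\qquad\mathcal F=\{D,-D\},\qquad f^\star(\sigma,a)=\omega D(a)+\varepsilon\sigma(a).$$
Assumption 2.3 holds by the hypothesis on $\varepsilon$. Given the actions, put $d=\omega(D(a)-D(a'))/2$ and $\chi=(\sigma(a)-\sigma(a'))/2$. Let $\mathbb E_0$ denote expectation over uniform $\sigma$. Give $\sigma$ the density $1+b\chi$, where $b=0$ if $a=a'$, and otherwise
$$b=-\frac{\mathbb E_0\tanh(d+\varepsilon\chi)}{\mathbb E_0[\chi\tanh(d+\varepsilon\chi)]}.$$
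The numerator has magnitude at most $|d|\le\theta\varepsilon/6$. The denominator equals $\frac14(\tanh(d+\varepsilon)-\tanh(d-\varepsilon))\ge\varepsilon/5$. So $|b|\le\theta$. Swapping the actions leaves $b\chi$ unchanged. By the choice of $b$, the label is uniform given the actions, in both worlds.

Let $d_0$ be the resulting context law. The joint density lies in $[1-\theta,1+\theta]$, so (8) holds in each context with constant $\lambda_0(1-\theta)/(1+\theta)=\lambda$. The two greedy policies play the extreme actions. Each of these has conditional probability at least $r^{2L}/8\ge1/C$, so concentrability holds.

*Hiding the contexts.* As in Lemma 3.3, present $\sigma$ as $(z,\sigma\odot\xi(z))$, where the table now has entries in $\{\pm1\}^{\mathcal A}$ and $\odot$ is the coordinatewise product. This preserves conditions that hold in each context. Draw $\omega$ and $\xi$ uniformly. With probability at least $1/2$, no index repeats among the training contexts and one fresh context. On that event, the action $\hat a$ chosen at the fresh context is independent of $(\omega,\sigma)$.

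If the fresh $\sigma$ were uniform, the regret $\max_af^\star(\sigma,a)-f^\star(\sigma,\hat a)$ would have mean at least $D(L+\frac12)$ on that event. The regret is nonnegative, and $d_0$ has density at least $2/3$. The expected suboptimality is therefore at least $\frac13D(L+\frac12)$. For $C\ge16$ we have $\log(C/8)\ge\frac15\log(2C)$, so this is $\Omega((1-\lambda)^2\varepsilon\log(2C)/\sqrt\lambda)$. ∎

### B.3 Lower bound for pooled rewards

Take the instance of Step 3 with $C/2$ in place of $C$, and choose $C_0$ so that $L\ge2$. Hide the signs as in Lemma 3.3. Regard the level as the action, and the other two coordinates as the context.

The context marginal $d_0$ has density at most $3/2$ with respect to the uniform law. The greedy policies of $\pm D$ play the levels $L$ and $L-1$. Both levels have mass at least $2/C$ and uniformly distributed contexts, so concentrability holds.

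In each world, one of these two actions has reward at least $|D(L-1)|$. When no index repeats, the learner's action at a fresh context is independent of the world and of the hidden sign. By (P1), its reward then has mean zero. Since regret is nonnegative, the expected suboptimality is at least $\frac12|D(L-1)|=\Omega(\varepsilon C^{\alpha/2})$. ∎
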